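# Post Hoc Weights in Sequential Multiple Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted gap procedure of Bose and Bartroff identifies $m$ signals among $J$ independent data streams with family-wise error rate (FWE) at most $\alpha$, provided that its weights are fixed before sampling. We ask what happens when the weights are chosen, or repeatedly revised, after seeing the data. For streams that share one pair of simple hypotheses, and $m\le J/2$, the worst-case FWE has a phase transition at $\log m\asymp(\log J)^{1/3}$. As $J\to\infty$ with $\alpha$ fixed, and under third-moment and nonarithmetic conditions, it is asymptotically at most $\alpha/(1-\alpha/4)$ above this scale, tends to one below it, and has an explicit limit on it. A simple change of threshold gives level $\alpha$ for all $m$ and $J$, however the weights depend on the data. For Gaussian streams with a fixed proportion of signals, this valid use of post hoc weights needs asymptotically at most 69% of the expected sample size of the original procedure with its best fixed weights. We also show that error control can fail when the streams have unequal strengths.

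## 1 Introduction

Weights let a multiple testing procedure favor some hypotheses over others. Bose and Bartroff (2025) brought them into asymptotically optimal sequential testing. Their weighted gap procedure adds $\log W_j$ to the log-likelihood ratio of stream $j$, and stops when the $m$ largest of these statistics are far enough above the rest. The required distance contains a term $\log\mathcal C_W(m,J)$, which they call the price of weighting. Their weights may be random, but are drawn before the experiment starts.

In a sequential experiment this requirement is easy to violate.

- A monitoring committee may revise its priorities after an interim look.
- Prior scores may be refreshed from a database that already contains part of the experiment's data.
- An analyst may try several weighting schemes and report the one that stops first.

With a fixed sample, such practices can destroy error control. If the weights of a Bonferroni test may be chosen after seeing $J$ independent uniform $p$-values, the FWE can be as large as $1-(1-\alpha)^J$. A gap procedure, however, stops only when every hypothesis is resolved, and a weight that helps to resolve one stream delays the others. This paper determines how much protection that gives.

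We first describe the decisions that some choice of weights can produce (Proposition 4.1). For $m\le J/2$, they are governed by one statistic of the $2m$ largest likelihood ratios.

The main result, Theorem 5.1, concerns homogeneous streams, meaning that all streams test the same pair of densities. Consider the Gaussian case, and let $J\to\infty$ with $\alpha$ fixed, $m\le J/2$, and $(\log m)^{3/2}/(\log J)^{1/2}\to y$. For finite $y$, the worst-case FWE over all data-dependent weights converges to

$$
\frac{\nu\alpha}{\nu\alpha+1-e^{-y}},
$$

where $\nu\in(0,1)$ is the overshoot constant of renewal theory. This limit is one when $y=0$. When $y=\infty$, the worst-case FWE is asymptotically at most $\alpha/(1-\alpha/4)$, which is below $0.0507$ for $\alpha=0.05$. With $y$ rescaled, the same holds for all nonarithmetic log-likelihood ratios with finite third moments.

For homogeneous streams the failure can be repaired. Replacing $\mathcal C_W(m,J)$ by $\mathcal C_W(J-m,J)$, and $1/\alpha$ by $1/\alpha+1/4$, gives level $\alpha$ under arbitrary post hoc weights (Proposition 4.2). For Gaussian streams with $m$ a power of $J$, the repaired procedure with post hoc weights is faster, to first order, than the original procedure with any fixed weights (Theorem 5.2).

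Section 2 gives the notation and Section 3 reviews related work. Section 4 contains the finite-sample results and Section 5 the asymptotic ones. Section 6 treats unequal streams. The propositions and lemmas are proved in the Appendix.

## 2 Setup and Notations

We observe $J$ independent streams of i.i.d. data. Stream $j\in[J]$ has density $f_1^j$ if it is a signal and $f_0^j$ if it is a null. The two distributions are distinct and mutually absolutely continuous, with finite Kullback–Leibler divergences. Let $\lambda^j(n)$ be the log-likelihood ratio (LLR) of stream $j$ at time $n$, and put $L_j(n)=e^{\lambda^j(n)}$. We write $\mathcal F_n$ for the data up to time $n$, and $\mathbb P_A$ for the law of the data when $A$ is the set of signals. The streams are *homogeneous* if $(f_0^j,f_1^j)$ does not depend on $j$.

Except in Section 4.2, $|A|=m$ is known. For $W\in(0,\infty)^J$ and $\alpha\in(0,1)$, let $\lambda_W^j=\lambda^j+\log W_j$ and

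$$
\mathcal C_W(q,J)=\max_{|B|=q}\Big(\sum_{j\notin B}W_j\Big)\Big(\sum_{k\in B}\frac1{W_k}\Big),
\qquad c(W)=|\log\alpha|+\log\mathcal C_W(m,J). \tag{1}
$$

The maximum is attained when $B$ holds the $q$ smallest weights. The weighted gap procedure stops at the first time $T_W$ at which some set $D$ of size $m$ satisfies

$$
\min_{k\in D}\lambda_W^k(n)-\max_{j\notin D}\lambda_W^j(n)\ge c(W), \tag{2}
$$

and it reports that set as $D_W$. Exchanging nulls with signals and $W$ with $1/W$ leaves the procedure unchanged, so **we assume $1\le m\le J/2$.**

**Definition 2.1 (Post Hoc FWE).** A set $D$ of size $m$ is *attainable* at time $n$ if (2) holds for some $W\in(0,\infty)^J$. Let $\tau_D$ be the first such $n\ge1$. The *post hoc FWE* is

$$
p_A^*=\mathbb P_A(\tau_D<\infty\text{ for some }D\ne A).
$$

The *earliest-stopping rule* stops at $T^*=\min_D\tau_D=\inf_WT_W$ and reports the set $D^*$ that is then attainable.

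The time $T^*$ is almost surely finite, and Proposition 4.1 shows that $D^*$ is unique.

The probability $p_A^*$ covers an analyst who knows $A$ and changes the weights at every step, as long as the threshold is recomputed from the weights in use. In contrast, $(T^*,D^*)$ comes from a single weight vector, picked in hindsight only to stop early. Clearly $\mathbb P_A(D^*\neq A)\le p_A^*$. Our upper bounds apply to the larger quantity and our lower bounds to the smaller.

We often use Ville's inequality: a nonnegative martingale that equals $x$ at a stopping time later reaches $x'$ with conditional probability at most $x/x'$.

## 3 Background and Related Work

The gap and gap-intersection rules, and their first-order optimality as the error levels vanish, are due to Song and Fellouris (2017). The theory now covers false discovery rates (He and Bartroff, 2021), weights (Bose and Bartroff, 2025), second-order optimality (Liu and Song, 2026), and more than two hypotheses per stream (Xing, 2026). In these works, any prior information is specified independently of the monitored data.

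Fixed-sample weighting goes back to Holm (1979); see also Genovese et al. (2006). Methods with data-driven weights restrict how the weights use the data. Examples are sample splitting (Roeder and Wasserman, 2009), cross-weighting (Ignatiadis and Huber, 2021), and e-values that are independent of the $p$-values (Ignatiadis et al., 2024). Adaptive designs allow weights to change at an interim look, subject to preserving conditional error rates (Klinglmueller et al., 2014; Brannath and Fischer, 2026). Here the new weights are unrestricted and are applied to all past data. We know of no earlier analysis of gap procedures under such weights.

Two ideas that we use are classical. First, stopping when a posterior probability is high controls the frequentist error in a symmetric identification problem. This is the basis of the procedures of Bechhofer et al. (1968); see also Baum and Veeravalli (1994). Lemma 4.1 is a form of their argument. Second, our truncation of sums of likelihood ratios is standard for sums of random exponentials (Ben Arous et al., 2005).

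## 4 Sequential Procedures with Post Hoc Weights

### 4.1 Weighted Gap Procedure for Known Signal Count

Suppressing the time argument, define

$$
X_D=\sum_{k\in D}\frac1{L_k},\qquad Y_D=\sum_{j\notin D}L_j,\qquad
\bar Y_D=\text{the sum of the $m$ largest $L_j$ with }j\notin D .
$$

Under $\mathbb P_A$, the processes $X_A$, $Y_A$ and $X_AY_A$ are martingales.

**Proposition 4.1 (Attainable Decisions).** *For arbitrary streams, and at every time,*

$$
X_D\bar Y_D<\alpha\ \Longrightarrow\ D\text{ is attainable}\ \Longrightarrow\ X_D\bar Y_D\le\alpha .
$$

*In particular, an attainable set consists of the $m$ streams with the largest LLRs, and these exceed all other LLRs by at least $|\log\alpha|$.*

We compare this statistic with the posterior odds against $D$ under the uniform prior. If $e_i$ denotes the $i$th elementary symmetric polynomial, these odds are

$$
O_D=\sum_{|B|=m,\ B\ne D}\frac{d\mathbb P_B}{d\mathbb P_D}\Big|_{\mathcal F_n}
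=\sum_{i=1}^m e_i\big((1/L_k)_{k\in D}\big)\,e_i\big((L_j)_{j\notin D}\big).
$$

Since $e_i\le e_1^i/i!$ for nonnegative arguments,

$$
X_DY_D\le O_D\le\psi(X_DY_D),\qquad\text{where }\ \psi(x)=\sum_{i\ge1}\frac{x^i}{(i!)^2}. \tag{3}
$$

As $i!\ge2^{i-1}$, we have $\psi(x)\le x/(1-x/4)$ for $0\le x<4$.

**Lemma 4.1 (Symmetry).** *Suppose that the streams are homogeneous. Let $(t_D)_{|D|=m}$ be possibly infinite stopping times such that relabeling the streams by a permutation $\pi$ turns $t_D$ into $t_{\pi D}$. Then*

$$
\sum_{D\ne A}\mathbb P_A(t_D<\infty)=\mathbb E_A[O_A(t_A);\,t_A<\infty].
$$

We use two special cases. Taking $t_D$ to be the first time that $X_DY_D\le x$ gives

$$
\mathbb P_A\big(X_D(n)Y_D(n)\le x\text{ for some }n\text{ and some }D\ne A\big)\le\psi(x). \tag{4}
$$

For $K\in(0,\infty]$, taking $t_D=T^*$ on $\{D^*=D,\ O_D(T^*)\le K\}$ and $t_D=\infty$ otherwise gives

$$
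\mathbb P_A\big(D^*\ne A,\ O_{D^*}(T^*)\le K\big)=\mathbb E_A\big[O_A(\tau_A);\ D^*=A,\ O_A(\tau_A)\le K\big]. \tag{5}
$$

**Definition 4.1 (Transposed Threshold).** Let

$$
c^\dagger(W)=\log\Big(\frac1\alpha+\frac14\Big)+\log\mathcal C_W(J-m,J).
$$

We write $p_A^\dagger$ and $(T^\dagger,D^\dagger)$ for the objects of Definition 2.1 when $c^\dagger$ replaces $c$ in (2).

**Proposition 4.2 (FWE Control under Post Hoc Weights).** *Put $\alpha'=\alpha/(1+\alpha/4)$. With the transposed threshold, $D$ is attainable if and only if $X_DY_D\le\alpha'$. If the streams are homogeneous, then for all $J$, $m$, $A$ and $\alpha$,*

$$
p_A^\dagger\le\alpha\qquad\text{and}\qquad p_A^*\le\psi\Big(\frac{J-m}{m}\,\alpha\Big).
$$

*Remark 4.1 (Cost of the Repair).* For equal weights, both $\mathcal C_W(m,J)$ and $\mathcal C_W(J-m,J)$ equal $m(J-m)$, so $c^\dagger-c=\log(1+\alpha/4)$. The threshold $\max(c,c^\dagger)$ has both guarantees: level $\alpha$ for fixed weights and arbitrary streams, and level $\alpha$ for post hoc weights and homogeneous streams.

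*Remark 4.2 (What the Original Threshold Misses).* The statistic $\bar Y_D$ omits the $J-2m$ smallest likelihood ratios. For $m=1$, post hoc weights therefore remove the multiplicity correction altogether. Whether the omission matters depends on the share of $Y_D$ that the omitted streams carry. The next section computes this share.

### 4.2 Weighted Intersection Procedure for Unknown Signal Count

When nothing is known about $|A|$, the weighted gap-intersection procedure of Bose and Bartroff reduces to an intersection rule with levels $\alpha$ and $\beta$. It stops and reports $D\subseteq[J]$ when

$$
\lambda_W^k\ge\log\Big(\frac2\alpha\sum_iW_i\Big)\ \ (k\in D),\qquad
\lambda_W^j\le-\log\Big(\frac2\beta\sum_iW_i^{-1}\Big)\ \ (j\notin D). \tag{6}
$$

Call stream $j$ *symmetric* if the law of $\lambda^j(1)$ under $f_1^j$ equals the law of $-\lambda^j(1)$ under $f_0^j$. Gaussian mean shifts are symmetric.

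**Proposition 4.3 (Post Hoc Weights in the Intersection Rule).** *Suppose that every stream is symmetric; homogeneity is not required. For every $A\subseteq[J]$, the $\mathbb P_A$-probability that (6) holds for some $n$, some $W$ and some $D\ne A$ is at most $e^{(\alpha+\beta)/2}-1$.*

For $\alpha=\beta$, both types of FWE are thus at most $e^\alpha-1$.

## 5 Asymptotic Analysis

In this section the streams are homogeneous, the pair $(f_0,f_1)$ and the level $\alpha$ are fixed, and $J\to\infty$ with $1\le m=m_J\le J/2$. We write $P_0,P_1$ for the two laws of one stream and $\lambda(n)$ for its LLR. Put

$$
\xi=\lambda(1),\quad I_1=E_1\xi,\quad I_0=-E_0\xi,\quad \sigma^2=\operatorname{Var}_1\xi,\quad \Lambda=\log J,\quad M=\log m .
$$

The abbreviation w.h.p. means with $\mathbb P_A$-probability tending to one.

### 5.1 Phase Transition of the Post Hoc FWE

We use the renewal theorem in the following form (Siegmund, 1985, Chapter VIII). Consider a random walk with nonarithmetic increments of finite positive mean. Its overshoot at the first passage above $b$ converges in distribution, as $b\to\infty$, to a variable $\chi_\infty$ with a continuous law on $(0,\infty)$. Applied at the level $b-\delta$, this gives:

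**(R)** As $b\to\infty$ and then $\delta\to0$, the probability tends to one that the walk is above $b+\delta$ when it first exceeds $b-\delta$.

Let $\nu=Ee^{-\chi_\infty}$ for the walk $\lambda(n)$ under $P_1$.

**Theorem 5.1 (Post Hoc FWE in the $J\to\infty$ Regime).** *Suppose that the streams are homogeneous, and that $\xi$ is nonarithmetic with $E_0|\xi|^3+E_1|\xi|^3<\infty$. Use the threshold (1), and suppose that*

$$
y_J:=\frac{\sqrt{2I_1}}{\sigma}\,\frac{(\log m)^{3/2}}{(\log J)^{1/2}}\longrightarrow y\in[0,\infty].
$$

1. *If $y=\infty$, then $\limsup p_A^*\le\psi(\alpha)\le\alpha/(1-\alpha/4)$ and $\limsup\mathbb P_A(D^*\ne A)\le\alpha$.*
2. *If $y<\infty$, then*
$$
\lim p_A^*=\lim\mathbb P_A(D^*\ne A)=\frac{\nu\alpha}{\nu\alpha+1-e^{-y}} .
$$

The proof rests on three lemmas, all under the distributional assumptions of the theorem. The first limits how wrong an attainable set can be, and holds for any sequence $m$.

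**Lemma 5.1.** *Let $r=\lceil\Lambda^5\rceil$. There is an integer $n_1=O(\Lambda)$ such that, w.h.p., $X_AY_A<\alpha$ at all times $n\ge n_1$, and every set $D$ that is ever attainable has $|D\setminus A|<r$.*

On this event $A$ is the only attainable set from time $n_1$ on. The second lemma bounds the share of the omitted streams up to that time.

**Lemma 5.2.** *Suppose that $0<y\le\infty$, and fix $\delta>0$. Then, w.h.p., $\bar Y_D\ge(1-e^{-y}-\delta)Y_D$ whenever $D$ is attainable at a time $n\le n_1$.*

The third lemma describes the end of the experiment. One last signal climbs past the nulls, whose total likelihood ratio is nearly constant meanwhile.

**Lemma 5.3.** *Suppose that $y<\infty$, and that $m$ is constant or tends to infinity. There are a finite stopping time $\rho$, a deterministic integer $\ell$, and $\mathcal F_\rho$-measurable $k_*\in A$ and $\zeta>0$, all depending on $J$, with the following properties. Put $V(n)=\lambda^{k_*}(n)-\log\zeta$.*

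*(a) $V(\rho)\to-\infty$ and $V(\rho+\ell)\to+\infty$ in probability.*

*(b) Uniformly over $\rho\le n\le\rho+\ell$, in probability,*

$$
\sum_{k\in A\setminus\{k_*\}}\frac\zeta{L_k}\to0,\qquad \max_{j\notin A}\frac{L_j}\zeta\to0,\qquad \frac{Y_A}\zeta\to1,\qquad\frac{\bar Y_A}\zeta\to1-e^{-y}.
$$

*Proof of Theorem 5.1.* **The case $y=\infty$.** Fix $\delta\in(0,1)$ and put $K=\psi(\alpha/(1-\delta))$. By Proposition 4.1 and Lemma 5.2, w.h.p. every set attainable at a time $n\le n_1$ then has $X_DY_D\le\alpha/(1-\delta)$. Lemma 5.1 and (4) give $p_A^*\le K+o(1)$. Similarly, (5) gives $\mathbb P_A(D^*\ne A)\le K\,\mathbb P_A(D^*=A)+o(1)$. Let $\delta\to0$, and note that $\psi(\alpha)/(1+\psi(\alpha))\le\alpha$.

**Preparation for $y<\infty$.** By passing to subsequences, we may assume that $m$ is constant or tends to infinity. The increments of $V$ after $\rho$ are independent of $\mathcal F_\rho$ and distributed as $\xi$ under $P_1$. By Lemma 5.3, uniformly on $[\rho,\rho+\ell]$,

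$$
X_AY_A=(1+o_P(1))\big(e^{-V}+o_P(1)\big),\qquad
X_A\bar Y_A=\big(1-e^{-y}+o_P(1)\big)\big(e^{-V}+o_P(1)\big). \tag{7}
$$

In particular $X_A(\rho)Y_A(\rho)\to\infty$ in probability. By Ville's inequality, the martingale $X_AY_A$ falls below $K$ and later reaches $K'$ with probability at most $K/K'$. Hence

$$
\min_{n\le\rho}X_A(n)Y_A(n)\to\infty\quad\text{in probability.} \tag{8}
$$

**The case $y=0$.** Fix $K$, let $\eta$ be the first $n\ge\rho$ with $V(n)>-K$, and put $\chi=V(\eta)+K$. By Lemma 5.3(a), $\rho<\eta\le\rho+\ell$ w.h.p., and $\chi$ converges in distribution to $\chi_\infty$. By (7), $X_A(\eta)\bar Y_A(\eta)=o_P(1)$, so $\tau_A\le\eta$ w.h.p.

On $[\rho,\eta]$ we have $e^{-V}\ge e^{K-\chi}$. Since $K$ is arbitrary, (3), (7) and (8) show that $O_A(\tau_A)\to\infty$ in probability. But (5) gives $\mathbb E_A[O_A(\tau_A);D^*=A]\le1$. Therefore $\mathbb P_A(D^*=A)\to0$, as claimed.

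**The case $0<y<\infty$.** Put $\alpha_y=\alpha/(1-e^{-y})$ and $K=\psi(2\alpha_y)$. By Lemmas 5.1 and 5.2, w.h.p. $\tau_A\le n_1$, and $X_DY_D\le2\alpha_y$ whenever $D$ is attainable at a time $n\le n_1$. Together with (8), this gives

$$
O_{D^*}(T^*)\le K\quad\text{and}\quad\tau_A>\rho\qquad\text{w.h.p.} \tag{9}
$$

We first find the odds at time $\tau_A$. Let $\eta$ be the first $n\ge\rho$ with $V(n)>-\log\alpha_y$, and put $\chi=V(\eta)+\log\alpha_y$. Again $\rho<\eta\le\rho+\ell$ w.h.p. By (R) and (7), w.h.p. $X_A\bar Y_A>\alpha$ on $[\rho,\eta)$ and $X_A\bar Y_A<\alpha$ at $\eta$. Thus $\tau_A=\eta$ w.h.p.

Let $X'=X_A-1/L_{k_*}$. Then $e_i((1/L_k)_{k\in A})\le X_A(X')^{i-1}$, so

$$
X_AY_A\le O_A\le X_AY_A\,e^{X'Y_A}.
$$

Lemma 5.3(b) gives $X'Y_A=o_P(1)$ at time $\eta$. Hence

$$
O_A(\tau_A)=\alpha_ye^{-\chi}+o_P(1). \tag{10}
$$

Next we show that, w.h.p., no wrong set is attainable at any time $n\ge\rho$. On $[\rho,\rho+\ell]$, all signals other than $k_*$ lie above all nulls w.h.p. A wrong attainable set must then be $D=(A\setminus\{k_*\})\cup\{j\}$ for a null $j$. For such a set,

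$$
X_D\bar Y_D\ge(\bar Y_A-L_j)/L_j ,
$$

and the right side tends to infinity, uniformly in $j$ and $n$, by Lemma 5.3(b). So $D$ is not attainable. At time $\rho+\ell$ we have $X_AY_A=o_P(1)$. By Ville's inequality, w.h.p. it stays below $\alpha$ forever, and then only $A$ is attainable.

Let $\mathcal E=\{\tau_D<\rho\text{ for some }D\ne A\}\in\mathcal F_\rho$. By the last paragraph and (9), the event $\mathcal E$, the event $\{D^*\ne A\}$, and the event defining $p_A^*$ agree up to probability $o(1)$. Now (5), (9), (10) and bounded convergence give

$$
\mathbb P_A(\mathcal E)=\alpha_y\,\mathbb E_A[e^{-\chi};\mathcal E^c]+o(1).
$$

Since $V(\rho)\to-\infty$, the renewal theorem gives $\mathbb E_A[e^{-\chi}\mid\mathcal F_\rho]\to\nu$ in probability. Therefore $\mathbb P_A(\mathcal E)=\nu\alpha_y(1-\mathbb P_A(\mathcal E))+o(1)$. Solving for $\mathbb P_A(\mathcal E)$ completes the proof. ∎

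*Remark 5.1 (Origin of the Cube Root).* Informally, when the last signal separates from the nulls, the $i$th largest null likelihood ratio is roughly proportional to $i^{-1-\varepsilon}$, where $\varepsilon\asymp\sqrt{\log m/\log J}$. The first $m$ terms carry a share $1-m^{-\varepsilon}$ of the sum. This share is nondegenerate exactly when $\log m\asymp(\log J)^{1/3}$.

*Remark 5.2 (When the Level Is Exceeded).* For finite $y$, the limit exceeds $\alpha$ exactly when $1-e^{-y}<\nu(1-\alpha)$. Part 1 covers every $m$ that grows like a power of $J$, while $m=(\log J)^{O(1)}$ gives a limiting error of one. The asymptotics are on the scale of $\log J$, so for moderate $J$ a guarantee should be taken from Proposition 4.2.

### 5.2 Expected Sample Size

By Proposition 4.2, $(T^\dagger,D^\dagger)$ is a valid level-$\alpha$ procedure that makes full use of post hoc weights. We compare it with the best fixed weights, which may even depend on the true set $A$.

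**Theorem 5.2 (Post Hoc versus Fixed Weights).** *Let every stream test $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$, and put $I=\mu^2/2$. Suppose that $\log m/\log J\to\gamma\in(0,1]$, and put $b=1+\sqrt\gamma$. Then*

$$
\limsup\frac{I\,\mathbb E_AT^\dagger}{\log J}\le b^2<\Big(\frac{b+\sqrt{b^2+4\gamma}}2\Big)^2\le\liminf\ \inf_W\frac{I\,\mathbb E_AT_W}{\log J},
$$

*where the infimum is over deterministic weights and $T_W$ uses the threshold (1).*

*Proof.* For $0<s<1$ we have $E_1e^{-s\lambda(n)}=E_0e^{(1-s)\lambda(n)}=e^{-nIs(1-s)}$. Apply Markov's inequality to $X_A^s$ and $Y_A^{1-s}$, using the subadditivity of these powers. This gives

$$
\mathbb P_A(T^\dagger>n)\le\mathbb P_A\Big(X_A>\frac{\alpha'm}J\Big)+\mathbb P_A\Big(Y_A>\frac Jm\Big)\le\frac2{\alpha'}\,m^{1-s}J^se^{-nIs(1-s)} .
$$

Hence $I\,\mathbb E_AT^\dagger\le M/s+\Lambda/(1-s)+O(1)$. The choice $s=\sqrt\gamma/b$ gives the upper bound.

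For the lower bound, take any sequence of deterministic weights. Let $w_1$ and $w_0$ be the $\lceil m/2\rceil$th smallest weights among the signals and among the nulls, respectively. Put

$$
A'=\{k\in A:W_k\le w_1\},\qquad B'=\{j\notin A:W_j\ge w_0\}.
$$

Then $|A'|\ge m/2$ and $|B'|\ge J/4$. Taking $B$ in (1) to be the $m$ nulls of smallest weight gives $\mathcal C_W(m,J)\ge(m/2)^2w_1/w_0$. By (2), at time $T_W$,

$$
\lambda^k-\lambda^j\ge2\log(m/2)\qquad\text{for all }k\in A'\cap D_W,\ j\in B'\setminus D_W .
$$

Let $u(n)$ be the $r$th smallest LLR in $A'$, and let $v(n)$ be the $r$th largest in $B'$. Since $D_W$ is attainable, Lemma 5.1 shows that $u(T_W)-v(T_W)\ge2\log(m/2)$ w.h.p.

Fix $\delta\in(0,1)$. Then w.h.p., for all $n\le6\Lambda/I$,

$$
u(n)\le In-2(1-\delta)\sqrt{In\gamma\Lambda},\qquad v(n)\ge-In+2(1-\delta)\sqrt{In\Lambda}.
$$

Indeed, the numbers of streams beyond these two levels are binomial, with means at least a positive power of $J$. Chebyshev's inequality and a union bound over $n$ therefore apply.

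So w.h.p. $t=IT_W/\Lambda$ satisfies either $t>6$ or $t-(1-\delta)b\sqrt t\ge\gamma-o(1)$. The claimed lower bound is less than 6. It follows by solving the quadratic inequality and letting $\delta\to0$. ∎

*Remark 5.3 (Size of the Gain).* For a fixed proportion of signals, the two constants are $4$ and $(1+\sqrt2)^2$, and their ratio is below $0.69$. The constant $b^2$ is the known threshold for exact recovery of a Gaussian support (Butucea et al., 2018). The theorem says that post hoc weights reach it, whereas no fixed weights do so with the threshold (1). It makes no claim about thresholds calibrated by simulation.

## 6 Regime of Unequal Streams

Homogeneity cannot be dropped from Proposition 4.2. Let $\nu(d)$ be the overshoot constant of a walk with $\mathcal N(d^2/2,d^2)$ increments. It tends to one as $d\to0$ (Siegmund, 1985).

**Theorem 6.1 (Inflation for Unequal Streams).** *For arbitrary streams, $p_A^*\le m(J-m)\alpha$. Now fix $J$ and $m$, and let stream $j$ test $\mathcal N(0,1)$ against $\mathcal N(\mu_j,1)$, where $0<\mu_1<\dots<\mu_J$. Let $A$ consist of stream 1 and the $m-1$ strongest streams. Then*

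$$
\liminf_{\alpha\to0}\frac{\mathbb P_A(D^*\ne A)}\alpha\ge\sum_{j\notin A}\nu\Big(\sqrt{\mu_1^2+\mu_j^2}\Big).
$$

*Both statements also hold with the transposed threshold.*

For small means, the right side is close to $J-m$.

*Proof.* If a wrong set is attainable, then $L_j/L_k\ge1/\alpha$ for some null $j$ and some signal $k$. Ville's inequality and a union bound give the first claim.

For the second, fix $j\notin A$ and let $D=(A\setminus\{1\})\cup\{j\}$. Under $\mathbb P_D$, stream $j$ is the unique weakest signal and stream 1 is the unique weakest null. By the strong law, $X_D\bar Y_D\sim L_1/L_j$ almost surely as $n\to\infty$.

As $\alpha\to0$, it follows from (R) that, with $\mathbb P_D$-probability tending to one, $\tau_D$ is the first passage time of $\lambda^j-\lambda^1$ above $|\log\alpha|$. The first claim gives $\mathbb P_D(D^*=D)\to1$. Also $L_1/L_j\le\alpha$ at time $\tau_D$. By a change of measure and bounded convergence,

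$$
\frac{\mathbb P_A(D^*=D)}\alpha=\mathbb E_D\Big[\frac{L_1(\tau_D)}{\alpha L_j(\tau_D)};\,D^*=D\Big]\longrightarrow\nu\Big(\sqrt{\mu_1^2+\mu_j^2}\Big).
$$

Summing over $j$ proves the claim. For the transposed threshold, replace $\bar Y_D$ by $Y_D$ and $\alpha$ by $\alpha'$, and note that $\alpha'\le\alpha$ and $\alpha'\sim\alpha$. ∎

## 7 Conclusion

For homogeneous streams, the weights of a gap procedure need not be fixed in advance. With the transposed threshold, they may depend on the data in any way and the FWE remains at most $\alpha$. With the original threshold, and under the conditions of Theorem 5.1, nearly the same is true asymptotically when $\log m\gg(\log J)^{1/3}$. When $\log m\ll(\log J)^{1/3}$, choosing the weights that stop first leads to an error with probability tending to one.

We have not treated the gap-intersection procedure with nontrivial bounds on the signal count. The smallest threshold that permits post hoc weights for a given collection of unequal streams also remains to be found.

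## A Appendix

### A.1 Proofs for Section 4

*Proof of Proposition 4.1.* Let $B$ consist of $m$ streams outside $D$ with the largest likelihood ratios. If (2) holds, then

$$
\frac{L_j}{L_k}\le\frac{\alpha}{\mathcal C_W(m,J)}\,\frac{W_k}{W_j}\qquad(k\in D,\ j\notin D).
$$

Sum over $k\in D$ and $j\in B$. Since $D\subseteq B^c$, we have $\sum_{k\in D}W_k\sum_{j\in B}W_j^{-1}\le\mathcal C_W(m,J)$. Hence $X_D\bar Y_D\le\alpha$.

Conversely, take $W_k=t/L_k$ for $k\in D$ and $W_j=1/L_j$ for $j\notin D$. The left side of (2) is then $\log t$. For large $t$, the set $B$ holds the $m$ smallest weights, so $\mathcal C_W(m,J)/t\to X_D\bar Y_D$ as $t\to\infty$. If this limit is less than $\alpha$, then (2) holds for large $t$. ∎

*Proof of Lemma 4.1.* Some permutation exchanges $A$ and $D$. By homogeneity and Wald's likelihood ratio identity,

$$
\mathbb P_A(t_D<\infty)=\mathbb P_D(t_A<\infty)=\mathbb E_A\Big[\frac{d\mathbb P_D}{d\mathbb P_A}\Big|_{\mathcal F_{t_A}};\ t_A<\infty\Big].
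$$

Sum over $D\ne A$. ∎

*Proof of Proposition 4.2.* We have $\sum_{k\in D}W_k\sum_{j\notin D}W_j^{-1}\le\mathcal C_W(J-m,J)$. Summing as in the proof of Proposition 4.1, now over all $j\notin D$, shows that $X_DY_D\le\alpha'$ is necessary. For the weights constructed there, $\mathcal C_W(J-m,J)=tX_DY_D$ for all large $t$, so the condition is also sufficient.

Now (4) gives $p_A^\dagger\le\psi(\alpha')\le\alpha'/(1-\alpha'/4)=\alpha$. The bound on $p_A^*$ follows from (4), Proposition 4.1, and $Y_D\le\frac{J-m}m\bar Y_D$. ∎

*Proof of Proposition 4.3.* Exponentiating and summing (6) gives $X_D\le\alpha/2$ and $Y_D\le\beta/2$. Let $t_D$ be the first time that $X_D+Y_D\le(\alpha+\beta)/2$.

Changing the signs of the LLRs in $A\triangle D$ exchanges their laws under $\mathbb P_A$ and $\mathbb P_D$, and it exchanges $t_A$ and $t_D$. So $\mathbb P_A(t_D<\infty)=\mathbb P_D(t_A<\infty)$. Change measure as in Lemma 4.1 and sum over all $D\ne A$. At time $t_A$, the likelihood ratios sum to

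$$
\prod_{k\in A}(1+1/L_k)\prod_{j\notin A}(1+L_j)-1\le e^{X_A+Y_A}-1\le e^{(\alpha+\beta)/2}-1. \qquad∎
$$

### A.2 Estimates for One Stream

From now on the distributional assumptions of Theorem 5.1 hold. We put $N=J-m$ and $F_n(x)=P_1(\lambda(n)\le x)$. The letter $C$ denotes constants that do not depend on $J$, $m$ or $n$.

For $0\le s\le1$, let $\varphi(s)=\log E_1e^{-s\xi}$. Let $Q_s$ be the i.i.d. law whose one-step density with respect to $P_1$ is $e^{-s\xi-\varphi(s)}$. Since $e^{-s\xi}\le1+e^{-\xi}$, the moments and absolute moments of $\xi$ under $Q_s$, up to order three, are continuous on $[0,1]$. The mean $-\varphi'(s)$ decreases from $I_1$ to $-I_0$. The variance $v_s^2=\varphi''(s)$ is positive, and $v_0=\sigma$.

For real $n>0$, define

$$
R_n(x)=\max_{0\le s\le1}\{-sx-n\varphi(s)\},
$$

and let $s=s(x/n)$ be the maximizer. It is nonincreasing in $x$, and

$$
\partial_xR_n(x)=-s,\qquad\partial_nR_n(x)=-\varphi(s). \tag{11}
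$$

For $x\ge nI_1$ we have $R_n(x)=0$. For $-nI_0\le x\le nI_1$ we have $x=-n\varphi'(s)$, so that, as $s\to0$,

$$
I_1-x/n\sim\sigma^2s,\qquad R_n(x)\sim n\sigma^2s^2/2,\qquad-\varphi(s)\sim I_1s. \tag{12}
$$

Let $\Phi$ be the standard normal distribution function, and put $g(z)=e^{z^2/2}\Phi(-z)$. This function is decreasing, and $g(z)\sim1/(z\sqrt{2\pi})$ as $z\to\infty$.

**Lemma A.1.** *Put $G_n(x)=e^{R_n(x)}F_n(x)$. The following hold uniformly over integers $n\ge1$ and $x\in[-nI_0,nI_1]$, with $s=s(x/n)$.*

*(a) $G_n(x)\asymp(1+s\sqrt n)^{-1}$. If $n\to\infty$ and $s\to0$, then $G_n(x)\sim g(s\sigma\sqrt n)$.*

*(b) $1/(C\sqrt n)\le e^{x+R_n(x)}P_0(\lambda(n)>x)\le1$.*

*(c) $P_1(z-1<\lambda(n)-x\le z)\le Cn^{-1/2}e^{-R_n(x)+sz}$ for all real $z$.*

*Proof.* Let $Z=\lambda(n)-x$, which is centered under $Q_s$. On the first $n$ observations,

$$
\frac{dP_1}{dQ_s}=e^{-R_n(x)+sZ},\qquad\frac{dP_0}{dQ_s}=e^{-x-R_n(x)-(1-s)Z}.
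$$

This gives the upper bound in (b). By the Berry–Esseen theorem, the distribution function of $Z$ under $Q_s$ is within $C/\sqrt n$ of that of $\mathcal N(0,nv_s^2)$, uniformly in $s$. This gives (c). Since $e^{sz}\mathbf 1\{z\le0\}$ has total variation at most 2, it also gives

$$
G_n(x)=g(sv_s\sqrt n)+O(n^{-1/2}).
$$

For a large enough constant $K$, both $Q_s(-K\le Z\le0)$ and $Q_s(0<Z\le K)$ are at least $1/(C\sqrt n)$. For large $n$ this follows from Berry–Esseen. For the remaining finitely many $n$, it holds because $Z$ is centered, with variance bounded below and third absolute moment bounded above.

We obtain the lower bound in (b), and also $G_n(x)\ge1/(C\sqrt n)$. Together with the last display and $g(z)\asymp1/(1+z)$, this proves (a). ∎

### A.3 Proof of Lemma 5.1

By subadditivity of the square root, $\mathbb E_A\sqrt{X_A(n)Y_A(n)}\le J^2e^{2n\varphi(1/2)}$, where $\varphi(1/2)<0$. Thus $X_AY_A=o_P(1)$ at time $n_1=\lceil2\Lambda/|\varphi(1/2)|\rceil$. Ville's inequality gives the first claim.

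Ville's inequality also shows that, with probability at least $1-1/J$, all null LLRs stay below $2\Lambda$ and all signal LLRs stay above $-2\Lambda$. Suppose that this holds and that $D\ne A$ is attainable at a time $n<n_1$. By Proposition 4.1, $D=\{j:\lambda^j(n)>x\}$ for some $x\in|\log\alpha|\,\mathbb Z$. Since $D$ contains a null and omits a signal, $|x|\le2\Lambda$. There are $O(\Lambda^2)$ such pairs $(n,x)$.

For a fixed pair, let $U_0$ count the nulls above $x$ and let $U_1$ count the signals at or below $x$. On the event just described, $U_0=U_1=|D\setminus A|$.

The two counts are independent binomial variables. Their success probabilities sum to at most one, because $P_0(\lambda(n)>x)\le P_1(\lambda(n)>x)$. So one of them has success probability at most $1/2$. By Stirling's formula, such a binomial variable takes any value $i\ge1$ with probability at most $C/\sqrt i$, whatever the number of trials. Conditioning on the other count gives

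$$
\mathbb P_A(U_0=U_1\ge r)\le C/\sqrt r .
$$

The union bound over $(n,x)$ is $O(\Lambda^2/\sqrt r)=o(1)$. ∎

### A.4 Proof of Lemma 5.2

Since $y>0$, the number $m$ eventually exceeds every fixed power of $\Lambda$. Put $a_1=\Lambda^8$ and $a_2=m/\Lambda^3$.

The function $x+R_n(x)$ vanishes at $-nI_0$ and then increases to infinity, with slope at most one. For each $n\le n_1$, define $x_1>x_2>-nI_0$ by

$$
x_i+R_n(x_i)=\log(N/a_i),\qquad i=1,2 .
$$

Then $x_1-x_2\ge\log(a_2/a_1)\sim M$. Call $n$ *late* if $R_n(x_1)\ge\log(m/a_1)$. At a late time, $x_1<nI_1$.

**Step 1: w.h.p., sets are attainable only at late times.** Suppose that $n\le n_1$ is not late, and put $x=\min(x_1,nI_1)$. Then $Ne^{-x-R_n(x)}\ge a_1$ and $me^{-R_n(x)}\ge a_1$. By Lemma A.1, the counts $U_0$ and $U_1$ at level $x$ have means at least $\Lambda^7/C$. By Chebyshev's inequality, w.h.p. both counts are at least $r$ at all such times.

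A set of $m$ largest LLRs either contains all nulls above $x$ or omits all signals at or below $x$. In both cases it contains at least $r$ nulls. By Lemma 5.1, w.h.p. no such set is attainable.

**Step 2: reduction to a deterministic ratio.** For late $n$, let

$$
Z_i=\sum_{j\notin A}L_j\mathbf 1\{\lambda^j\le x_i\}.
$$

Then $\mathbb E_AZ_i=NF_n(x_i)=a_ie^{x_i}G_n(x_i)\ge\Lambda^7e^{x_i}/C$ and $\operatorname{Var}Z_i\le e^{x_i}\mathbb E_AZ_i$. By Chebyshev's inequality, w.h.p. $|Z_i/\mathbb E_AZ_i-1|\le1/\Lambda$ for $i=1,2$ and all late $n\le n_1$.

By Lemma A.1(b), the expected number of nulls above $x_2$ is at most $a_2$. By Markov's inequality, w.h.p. this number is at most $m/2$ at all these times.

Let $D$ be attainable at such a time, with $|D\setminus A|<r$. Then $Y_D\ge Z_1-re^{x_1}=(1-o(1))Z_1$. At most $m/2+r\le m$ members of $D^c$ are not counted in $Z_2$, so $Y_D-\bar Y_D\le Z_2$. Therefore

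$$
1-\frac{\bar Y_D}{Y_D}\le(1+o(1))\frac{F_n(x_2)}{F_n(x_1)} .
$$

**Step 3: the ratio.** It remains to show that $\limsup F_n(x_2)/F_n(x_1)\le e^{-y}$ along every sequence of late times. Put $x_3=x_1-\log(a_2/a_1)\in[x_2,x_1]$ and $s_i=s(x_i/n)$, so that $s_3\ge s_1$. By (11),

$$
\frac{F_n(x_2)}{F_n(x_1)}\le\frac{F_n(x_3)}{F_n(x_1)}\le e^{-(1+o(1))s_1M}\,\frac{G_n(x_3)}{G_n(x_1)} .
$$

The last ratio is bounded, by Lemma A.1(a). Pass to a subsequence along which $s_1M\to y'\in[0,\infty]$. If $y'=\infty$, the right side tends to zero.

If $y'<\infty$, then $s_1\to0$. By (12) and the definition of $x_1$, we get $n\sim\Lambda/I_1$. Lateness and (12) give $n\sigma^2s_1^2/2\ge(1-o(1))M$, that is, $s_1M\ge(1-o(1))y_J$. Hence $y\le y'<\infty$.

It follows that $M=O(\Lambda^{1/3})=o(n)$, so $s_3\to0$ as well. Since $g$ is decreasing, Lemma A.1(a) gives $G_n(x_3)/G_n(x_1)\le1+o(1)$. The upper limit is thus at most $e^{-y'}\le e^{-y}$. ∎

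### A.5 Proof of Lemma 5.3

Here $M=O(\Lambda^{1/3})$. Put $h=\log(N/m)\sim\Lambda$. Let $\Gamma(u)=e^u$ if $m\to\infty$, and let $\Gamma(u)=m\Phi(u)$ if $m$ is constant. In the latter case $y=0$, so in both cases $\Gamma(u-y)=e^{-y}\Gamma(u)$.

**Step 1: the critical window.** We claim that there are $n_*\sim\Lambda/I_1$ and $\varepsilon\to0$, with $\varepsilon n_*\to\infty$ and $\varepsilon M\to y$, for which the following holds. Put $u_n=I_1\varepsilon(n_*-n)$. For each fixed $K$, uniformly over $|u_n|\le K$,

$$
mF_n(h+z/\varepsilon)=\Gamma(u_n+z)+o(1)\qquad(|z|\le K), \tag{13}
$$

$$
mP_1(z-1<\lambda(n)-h\le z)\le C\varepsilon e^{2\varepsilon z_+}\qquad(z\in\mathbb R). \tag{14}
$$

Here $z_+=\max(z,0)$, and $C$ may depend on $K$.

If $m$ is constant, take $n_*=h/I_1$ and $\varepsilon=1/(\sigma\sqrt{n_*})$. Both statements then follow from the Berry–Esseen theorem under $P_1$.

If $m\to\infty$, choose the real number $n_*>h/I_1$ with $R_{n_*}(h)=M-\frac12\log(4\pi M)$, and put $\varepsilon=s(h/n_*)$. Since $R_{n_*}(h)/n_*\to0$, we have $\varepsilon\to0$. By (12), $n_*\sim\Lambda/I_1$ and $n_*\sigma^2\varepsilon^2/2\sim M$. Hence $\varepsilon M\sim y_J$.

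Changing $n_*$ and $h$ by $O(1/\varepsilon)$ changes $h/n_*$ by $O(1/(\varepsilon\Lambda))=o(\varepsilon)$. By (12), the maximizer $s$ is therefore asymptotic to $\varepsilon$ throughout the range of (13). Then (11), (12) and Lemma A.1(a) give

$$
R_n(h+z/\varepsilon)=R_{n_*}(h)-u_n-z+o(1),\qquad G_n(h+z/\varepsilon)\sim(4\pi M)^{-1/2}.
$$

This proves (13). Lemma A.1(c) with $x=h$ proves (14), since $\sqrt{M/n}\asymp\varepsilon$.

Summing (14) over unit intervals also gives, for all real $z$,

$$
NP_0(\lambda(n)>h+z)=mE_1\big[e^{h-\lambda(n)};\ \lambda(n)>h+z\big]\le C\varepsilon e^{-z+2\varepsilon z_+}. \tag{15}
$$

**Step 2: the time $\rho$.** Define

$$
w=\tfrac12\log(1/\varepsilon),\qquad\ell=\lceil2w/I_1\rceil,\qquad\rho=\inf\Big\{n\ge1:\min_{k\in A}\lambda^k(n)>h-w\Big\}.
$$

Let $k_*$ attain the minimum at time $\rho$, and put $\zeta=e^h\Gamma(u_\rho)$.

We show that $u_\rho=O_P(1)$. If $u_n\to-K$, then $\mathbb P_A(\rho>n)\le mF_n(h)\to\Gamma(-K)$.

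For the other tail, note that $X_A(\rho)\le me^{w-h}$. By Ville's inequality, with probability at least $1-e^{-w}$ every signal stays above $h-2w-M$ from time $\rho$ on. Thus

$$
\mathbb P_A(\rho\le n)\le e^{-w}+\big(1-F_n(h-2w-M)\big)^m .
$$

If $u_n\to K$, then by (13) the right side tends to $\exp(-e^{K-y})$ when $m\to\infty$, and to $\Phi(-K)^m$ when $m$ is constant. All these limits vanish as $K\to\infty$.

Hence $u_\rho=O_P(1)$ and $\log\zeta=h+O_P(1)$. It now suffices to work on the event that $\rho$ lies in $\mathcal W=\{n:|u_n|\le K\}$, for fixed $K$. This window contains $O(1/\varepsilon)$ times.

**Step 3: the signals.** Summing (14) and (15) over the window gives three bounds.

- The probability that some signal jumps from at most $h-w$ to above $h-w/2$, at a time in $\mathcal W$, is at most $C\sum_{i\ge0}P_1(\xi>w/2+i)=o(1)$.
- The probability that two signals lie in $(h-w,h+w]$ at the same time in $\mathcal W$ is at most $C\varepsilon^{-1}(\varepsilon w)^2=o(1)$.
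- The expectation of $\sum_{n\in\mathcal W}\sum_{k\in A}e^{h-\lambda^k(n)}\mathbf 1\{\lambda^k(n)>h+w\}$ is at most $Ce^{-w}=o(1)$.

Some signal is at most $h-w$ at time $\rho-1$. By the first two bounds, w.h.p. that signal is $k_*$, it lies in $(h-w,h-w/2]$ at time $\rho$, and all other signals then exceed $h+w$.

Thus $V(\rho)\to-\infty$ and $V(\rho)\ge-w-O_P(1)$. The next $\ell$ increments of $V$ sum to $(2+o_P(1))w$. This proves (a).

By the third bound, $\sum_{k\in A\setminus\{k_*\}}e^h/L_k=o_P(1)$ at time $\rho$. Ville's inequality extends this to all later times, which gives the first limit in (b).

**Step 4: the nulls.** The nulls are independent of $\rho$, so we may condition on its value in $\mathcal W$. Consider a time $n\in[\rho,\rho+\ell]$, for which $u_n=u_\rho+o(1)$. Put $h'=h-w$.

By (15) and Markov's inequality, outside an event of probability $C\sqrt\varepsilon$, no null exceeds $h'$ and at most $m$ nulls exceed $h'-M$. Let

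$$
Z(x)=e^{-h}\sum_{j\notin A}L_j\mathbf 1\{\lambda^j\le x\}.
$$

Outside the exceptional event,

$$
e^{-h}\max_{j\notin A}L_j\le\sqrt\varepsilon,\qquad e^{-h}Y_A=Z(h'),\qquad
0\le e^{-h}\bar Y_A-\big(Z(h')-Z(h'-M)\big)\le\sqrt\varepsilon .
$$

The last bound holds because each of the remaining terms of $e^{-h}\bar Y_A$, of which there are at most $m$, is at most $e^{-w-M}=\sqrt\varepsilon/m$.

For $x\le h'$, the variable $Z(x)$ has mean $mF_n(x)$ and variance at most $e^{-w}mF_n(x)\le C\sqrt\varepsilon$. Since $\ell\sqrt\varepsilon\to0$, we may apply Chebyshev's inequality and a union bound over the $\ell+1$ times. By (13), uniformly over these times,

$$
Z(h')=\Gamma(u_\rho)+o_P(1),\qquad Z(h'-M)=e^{-y}\Gamma(u_\rho)+o_P(1).
$$

Dividing by $\Gamma(u_\rho)=e^{-h}\zeta$ gives the remaining three limits in (b). ∎
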